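\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Sc}{\mathcal S}\newcommand{\Ac}{\mathcal A}\newcommand{\Zc}{\mathcal Z}
\newcommand{\Hc}{\mathcal H}\newcommand{\Vc}{\mathcal V}\newcommand{\Rc}{\mathcal R}
\newcommand{\Nc}{\mathcal N}\newcommand{\Oc}{\mathcal O}\newcommand{\Oct}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\spn}{span}

\title{Kernel-Based Average Reward Reinforcement Learning:\\
Minimax Regret in the Horizon and the Span}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
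We study average reward reinforcement learning with finitely many actions and transition densities in a reproducing kernel Hilbert space. For kernels with $p$-polynomial eigendecay, Vakili and Olkhovskaya (2024) proved regret $\Oct(T^{\frac{3p+5}{4p+4}})$ under an optimistic closure assumption. We remove that assumption and obtain $\Oct(T^{\frac{p+2}{2p+2}})$, which is smaller by a factor $T^{1/4}$ and has the optimal exponent. The algorithm runs in polynomial time and needs no bound on the span $H$ of the optimal value function. It rests on a confidence interval that may fail at individual states, but by little on average. For Mat\'ern kernels we also determine the role of the span: when $H$ is at most a small power of $T$, the minimax regret is $\tilde\Theta((HT)^{\frac{p+2}{2p+2}})$. The dependence on $H$ is thus strictly worse than the tabular $\sqrt H$ and strictly better than linear.
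\end{abstract}

\section{Introduction}

In average reward reinforcement learning (RL), a learner follows one trajectory of a Markov decision process (MDP), is never reset, and competes with the best long run reward rate. Two quantities govern the regret: the number of steps $T$, and the span $H$ of the optimal value function, which measures how long a mistake can continue to matter. For tabular MDPs the minimax regret scales as $\sqrt{HT}$ \citep{boone,zamir}, and $\sqrt T$ rates are available for linear MDPs \citep{wei,hongtewari}.

Kernel models extend linear ones to infinite dimension. \citet{vo} gave the first no-regret guarantee for them in this setting, with the algorithm KUCB-RL. Their bound is never better than $T^{3/4}$. It also requires \emph{optimistic closure}: all optimistic value functions must have small norm in a second reproducing kernel Hilbert space (RKHS). They ask whether the rate can be improved and whether this assumption can be relaxed. We answer both questions.

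The kernel assumption bounds the density of the next state. A confidence interval therefore only has to be accurate on average over states. We design an uncertainty estimate for this weaker requirement, and a planning step that tolerates it.

\subsection{Contributions}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel and let $d_T=\min\{D\ge1:T\lambda_{D+1}\le D\}$. In this summary the number of actions and the RKHS norm bound are constants.

\begin{itemize}
\item \textbf{Every bounded kernel (Theorem~\ref{thm:main}).} A polynomial time algorithm has regret $\Oct((1+H^2)\sqrt{Td_T})$ without knowing $H$, and $\Oct((1+H)\sqrt{Td_T})$ if $H$ is known. In $T$, this is $\Oct(T^{\frac{p+2}{2p+2}})$ under $p$-polynomial eigendecay, $\Oct(\sqrt T)$ under exponential eigendecay, and $\Oct(T^{3/4})$ with no condition on the decay. Of the four assumptions of \citet{vo}, only the one on transitions is needed for a no-regret guarantee (Corollary~\ref{cor}).
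\item \textbf{The optimal span dependence (Theorem~\ref{thm:matern}).} For Mat\'ern kernels, known $H$ and $T\ge\mathrm{poly}(H)$, a second algorithm, which is not efficient, has regret $\Oct((HT)^{\frac{p+2}{2p+2}})$.
\item \textbf{Matching lower bounds (Theorem~\ref{thm:lower}).} Regret $\Omega(\sqrt{Td_T})$ is unavoidable for each state kernel with bounded eigenfunctions whose RKHS contains the constants. For Mat\'ern kernels, $\Omega(\min\{T,(HT)^{\frac{p+2}{2p+2}}\})$ is unavoidable.
\end{itemize}

Our exponent is also below $\frac{p+1}{2p}$, the exponent of the usual benchmark $\sqrt{T\gamma(T)}$, where $\gamma(T)=\Oct(T^{1/p})$ is the maximum information gain.

\subsection{Related Work}

In the episodic setting, \citet{yang} handle data dependent value functions by a covering argument, and \citet{chowdhury} by optimistic closure. \citet{vakili} posed the optimal rate as an open problem. \citet{maran} obtained sublinear regret for all Mat\'ern kernels using local polynomials.

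The closest recent work is \citet{hu}. They determine the minimax exponent in the number of episodes for Sobolev kernels, with continuous actions and unknown rewards. Formally setting their action dimension to zero gives our Mat\'ern exponent in $T$, and the use of bounded state densities to get below the bandit rate is theirs. Their algorithm optimizes over a version space, and their bound is polynomial in the episode length. Cutting a trajectory into episodes of length $w$ adds $HT/w$ to the regret, so such a bound does not carry the exponent over to our setting. They do not treat general kernels or the span.

For average reward linear MDPs, \citet{wei} introduced the windowed planning that \citet{vo} and we use. \citet{hong} and \citet{hongtewari} reach $\sqrt T$ regret by clipping to a known span, an idea of \citet{fruit}. \citet{he} treat general function classes with an intractable algorithm. Table~\ref{tab} compares the bounds. The linear results do not need a bounded density, so ours do not subsume them.

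Several of our tools have earlier sources. Bounded densities imply coverability \citep{xie}, and our rate in $T$ is the one that regression gives in contextual bandits with finitely many actions \citep{foster}. Our uncertainty matrix is a regularized form of the scatter estimator of \citet{tyler} and the transform of \citet{forster}; see \citet{sun}. Random approximations of elliptical bonuses appear in \citet{ishfaq} and \citet{ash}. Penalizing the span goes back to \citet{bartlett}. Our treatment of variances is a form of the total variance argument \citep{azar,zamir}.

\begin{table}[h]\centering\small
\caption{Average reward regret up to logarithms, for $H\ge1$. Kernel rows assume $p$-polynomial eigendecay and a fixed number of actions.}\label{tab}
\begin{tabular}{lllcc}\toprule
Result & Structure & Regret & Needs $H$ & Efficient\\\midrule
\citet{hongtewari} & linear, dimension $d$ & $H\sqrt{d^3T}$ & yes & yes\\
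\citet{vo} & kernel, optimistic closure & $HT^{\frac{3p+5}{4p+4}}$ & no & yes\\
Theorem~\ref{thm:main} & kernel & $H^2T^{\frac{p+2}{2p+2}}$ & no & yes\\
Theorem~\ref{thm:main} & kernel & $HT^{\frac{p+2}{2p+2}}$ & yes & yes\\
Theorem~\ref{thm:matern} & Mat\'ern, $T\ge\mathrm{poly}(H)$ & $(HT)^{\frac{p+2}{2p+2}}$ & yes & no\\
Theorem~\ref{thm:lower} (lower bound) & Mat\'ern & $\min\{T,(HT)^{\frac{p+2}{2p+2}}\}$ & &\\\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

\subsection{Average Reward MDPs}

The state space $\Sc$ is measurable, the action set $\Ac$ has $A$ elements, and $\Zc=\Sc\times\Ac$. As in \citet{vo}, the reward $r:\Zc\to[0,1]$ is known and need not be smooth, while the transition law $P$ is unknown. Starting from any $s_1$, the learner picks $a_t$ and observes $s_{t+1}\sim P(\cdot|z_t)$, where $z_t=(s_t,a_t)$. We write $Pv(z)$ and $\Var_z(v)$ for the mean and variance of $v(s')$ under $P(\cdot|z)$. We also write $\spn(v)=\sup v-\inf v$, $x_\pm=\max\{\pm x,0\}$, and $\Pi_{[a,b]}$ for projection onto $[a,b]$. All functions are measurable, and ties are broken by a fixed rule.

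\begin{assumption}[Bellman optimality equation]\label{a:bell}
There are $J^\star\in\R$ and a bounded $v^\star$ with $J^\star+v^\star(s)=\max_a[r+Pv^\star](s,a)$ for all $s$.
\end{assumption}

The regret is $\Rc(T)=\sum_{t\le T}(J^\star-r(z_t))$. Our general bound needs less than this equation. Call $(J,v)$ a \emph{subsolution} if $v$ is bounded and $J+v(s)\le\max_a[r+Pv](s,a)$ for all $s$. Taking suprema shows that $J\le1$.

\subsection{Kernel-Based Model}

Let $\mu$ be a known probability measure on $\Sc$. Let $k$ be a known measurable kernel on $\Zc$ with $k(z,z)\le1$ and separable RKHS $\Hc_k$.

\begin{assumption}\label{a:ker}
$P(\cdot|z)$ has a density $P(s'|z)$ with respect to $\mu$, and $\|P(s'|\cdot)\|_{\Hc_k}\le B$ for all $s'$, where $B\ge1$ is known.
\end{assumption}

This is Assumption 2 of \citet{vo} with the reference measure made explicit. For Lebesgue measure on a compact $\Sc$, normalizing the measure turns their bound $1$ into the volume of $\Sc$. Integrating over $s'$, and using $P(s'|z)\le B$, gives
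\begin{equation}\label{eq:basic}
\|Pv\|_{\Hc_k}\le B\|v\|_\infty,\qquad P\zeta(z)\le B\int\zeta\,d\mu\quad\text{for all }\zeta\ge0 .
\end{equation}

\subsection{Eigendecay and Effective Dimension}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator $\Sigma=\sum_a\int k(\cdot,(s,a))\otimes k(\cdot,(s,a))\,d\mu(s)$ on $\Hc_k$. These are the Mercer eigenvalues for $\mu$ times counting measure. Since $\sum_i\lambda_i\le A$, we always have $d_T\le\lceil\sqrt{AT}\rceil$. Under $p$-polynomial eigendecay, meaning $\lambda_i\le Ci^{-p}$, we have $d_T\le\lceil(CT)^{1/(p+1)}\rceil$. Under exponential eigendecay, $d_T$ is polylogarithmic.

Fix $D\ge d_T$. Let $\phi:\Zc\to\R^D$ list the top $D$ eigenvectors of $\Sigma$, orthonormal in $\Hc_k$ and padded with zeros if necessary. Then $\|\phi(z)\|\le1$. By orthogonal projection and \eqref{eq:basic}, there is a linear map $v\mapsto\theta_v$ such that, whenever $\|v\|_\infty\le h$,
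\begin{equation}\label{eq:approx}
Pv=\phi^\top\theta_v+\xi_v,\qquad \|\theta_v\|\le Bh,\quad\|\xi_v\|_\infty\le Bh,\quad\int\max_a\xi_v(s,a)^2d\mu(s)\le B^2h^2\,\frac{2D}T .
\end{equation}
The spare factor $2$ leaves room for approximate eigenvectors.

By the \emph{Mat\'ern model} we mean $\Sc=[0,1]^d$, Lebesgue measure $\mu$, and $k((s,a),(s',a'))=k_0(s,s')\mathbf 1\{a=a'\}$, where $k_0$ is a Mat\'ern kernel of smoothness $\nu>0$. The RKHS of $k_0$ is the $L^2$ Sobolev space of order $\nu+d/2$, with an equivalent norm, and $p=1+2\nu/d$.

\section{The Balanced Kernel UCB Algorithm}\label{sec:alg}

The inputs are $T$, $\delta\in(0,1)$, an integer $D\ge d_T$, and a guess $h_0\ge1$ for the span, which may be wrong. We assume $D\le T$, since otherwise our bound is trivial. Put
\begin{gather*}
L=\log\frac{16ABT}\delta,\qquad\alpha=\min\{A,D\},\qquad w=\lceil\sqrt{T/D}\rceil,\qquad M=\lceil96L\rceil,\\
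\eta=h_0B^2\sqrt{\frac{L\alpha T}D},\qquad\epsilon=\frac{900BL^{3/2}}{h_0}\sqrt{\frac{\alpha D}T}.
\end{gather*}
Time is divided into windows $W_1,W_2,\dots$ of length $w$. In the fewer than $w$ steps left over, the learner acts arbitrarily.

\paragraph{Prediction.} At the start of a window, with sums over all past transitions, let
\[
\Lambda=I+\sum_t\phi(z_t)\phi(z_t)^\top,\qquad\hat\theta_v=\Lambda^{-1}\sum_t\phi(z_t)v(s_{t+1}),\qquad\hat f_v=\phi^\top\hat\theta_v .
\]

\paragraph{Uncertainty.} Let $\bar\phi=\phi/\|\phi\|$, or a fixed unit vector where $\phi=0$. Let $\bar\mu$ be the product of $\mu$ and the uniform law on $\Ac$. Let $X$ minimize, over positive definite matrices, the strictly convex function
\begin{equation}\label{eq:F}
F_\Lambda(X)=\tr(\Lambda X)-\log\det X-D\int\log(\bar\phi^\top X\bar\phi)\,d\bar\mu ,
\end{equation}
and put $\sigma^2(z)=\phi(z)^\top X\phi(z)$. Without the integral we would get $X=\Lambda^{-1}$ and the usual posterior variance. The integral raises the uncertainty in a way that prevents any one error direction from being large, relative to $\sigma$, on much of $\Zc$.

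Next draw a fresh $M\times D$ matrix $\Xi$ with independent uniform entries $\pm M^{-1/2}$, and set $U=\Xi X^{1/2}$. The bonus is $\eta\|U\phi(z)\|^2$. It is close to $\eta\sigma^2(z)$, but it has $MD$ parameters rather than $D^2$.

\paragraph{Planning.} Consider every gain $g\in\{0,\frac1T,\dots,1\}$ and every \emph{level} $h\in\{2^ih_0:0\le i\le\lceil\log_2T\rceil\}$. Set $v_{w+1}\equiv h$, and for $j=w,\dots,1$ compute
\begin{equation}\label{eq:vi}
q_j=r-g+\hat f_{v_{j+1}}+\eta\|U\phi\|^2,\qquad u_j(s)=\max_aq_j(s,a),\qquad v_j=\Pi_{[0,h]}(u_j).
\end{equation}
Clipping from below signals that $g$ is too ambitious for the level $h$. We charge for it, and for the level, through the score
\[
\Gamma(g,h)=g-B\Delta(g,h)-2B\epsilon h^2,\qquad\Delta(g,h)=\max_{j\le w}\int(u_j)_-\,d\mu .
\]

\begin{algorithm}[h]\caption{Balanced Kernel UCB (BK-UCB)}\label{alg}
\begin{algorithmic}[1]
\For{each window}
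\State Form $\Lambda$, minimize \eqref{eq:F}, and draw $U$.
\State Run \eqref{eq:vi} for every pair $(g,h)$, and keep a pair with the largest score $\Gamma(g,h)$.
\State At step $j=1,\dots,w$ of the window, play an action maximizing $q_j$ at the current state.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Computational complexity.} A window requires one convex program and $\Oct(Tw)$ regressions. Appendix~\ref{app:impl} shows that samples from $\mu$ can replace the exact eigenvectors and integrals, with total time polynomial in $T$, $A$, $B$ and $\log(1/\delta)$.

\section{Regret Bounds}

\subsection{Confidence Intervals with Slack}

Let $\Vc_h$ consist of the constant $h$ and all functions
\[
s\mapsto\Pi_{[0,h]}\Big(\max_a\big[r-g+\phi^\top\theta+\eta\|U'\phi\|^2\big](s,a)\Big),
\]
with $g$ in the grid, $\|\theta\|\le hT$, and $U'\in\R^{M\times D}$ satisfying $\|U'\|_F\le2D$. Every $v_j$ computed at level $h$ lies in $\Vc_h$. Indeed $\|\hat\theta_v\|\le hT$, and $\|U\|_F^2\le2D^2$ by Lemma~\ref{lem:bal}(a) below.

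\begin{theorem}[Confidence bound]\label{thm:conf}
Under Assumption~\ref{a:ker}, the following holds with probability at least $1-3\delta/4$. For every window, every level $h$ and every $v\in\Vc_h$, there is $\zeta:\Sc\to[0,\infty)$ with $\int\zeta\,d\mu\le\epsilon h^2$ such that, for all $z=(s,a)$,
\[
-\zeta(s)\le\hat f_v(z)+\eta\|U\phi(z)\|^2-Pv(z)\le2\eta\sigma^2(z)+\zeta(s).
\]
\end{theorem}

The proof is in Appendix~\ref{app:conf}. The slack $\zeta$ may be large at some states. By \eqref{eq:basic}, however, no policy can collect more than $B\epsilon h^2$ of it per step in expectation, after the first step.

\subsection{Regret of BK-UCB}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{a:ker}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, simultaneously for all subsolutions $(J,v)$,
\[
\sum_{t=1}^T(J-r(z_t))=\Oc\left(B^2L^{3/2}\Big(h_0+\frac{\spn(v)^2}{h_0}\Big)\sqrt{\min\{A,D\}\,DT}\right),
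\]
with an absolute constant. Under Assumption~\ref{a:bell}, this bounds $\Rc(T)$ with $v=v^\star$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Take $D=d_T$ and write $H=\spn(v^\star)$. The choices $h_0=1$ and $h_0=1+H$ give the two bounds in the introduction. In the Mat\'ern model, the exponent of $T$ falls from $\frac{3\nu+4d}{4\nu+4d}$ to $\frac{2\nu+3d}{4\nu+4d}$.

The square of $H$ does not undo the gain. Since $\Rc(T)\le T$, the geometric mean of the two bounds gives $\Rc(T)=\Oct((1+H)T^{\frac{3p+4}{4p+4}})$ for $h_0=1$. This is below the entry for KUCB-RL in Table~\ref{tab} for every $H$.

Subsolutions exist even when the Bellman equation has no solution. Let $J^\pi(s)$ be the limit inferior of the expected average reward of a policy $\pi$ started at $s$.

\begin{corollary}\label{cor}
Let only Assumption~\ref{a:ker} hold, and fix $J<\inf_s\sup_\pi J^\pi(s)$. With $h_0=1$ and $D=d_T$, Algorithm~\ref{alg} has $\sum_{t\le T}(J-r(z_t))\le\Oct(T^{3/4})$ with probability at least $1-\delta$. The constant depends on $J$ and the MDP.
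\end{corollary}

\subsection{Minimax Rates and the Span}

\begin{theorem}\label{thm:matern}
In the Mat\'ern model there are $c_0,T_0>0$, depending only on $k_0,d,A,B$, with the following property. If $H\ge1$, $T\ge T_0$ and $HL\le T^{c_0}$, then an algorithm that is given $H$ achieves
\[
\Rc(T)=\Oc\big((HT)^{\frac{p+2}{2p+2}}L\big)
\]
with probability at least $1-\delta$, on every MDP satisfying Assumptions~\ref{a:bell} and~\ref{a:ker} with $\spn(v^\star)\le H$. The implied constant depends only on $k_0,d,A,B$.
\end{theorem}

The algorithm and proof are in Appendix~\ref{app:matern}. Along a trajectory the variance of $v^\star$ averages $\Oc(H)$, but it can be of order $H^2$ on a rarely visited set. An average error bound, as in Theorem~\ref{thm:conf}, does not stop the error from concentrating there. We exclude this by splitting each value function into a coarse part of low entropy and a remainder of size $\Oc(1)$. A quadratic change of the value function then absorbs the variances, so they never have to be estimated.

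\begin{theorem}[Lower bounds]\label{thm:lower}
Let $A=2$ and $k=k_0(s,s')\mathbf 1\{a=a'\}$. In each case below there are a reward function and a constant $B_0$, depending only on $k_0$ and $\mu$, such that every algorithm has the stated expected regret from some initial state of some MDP satisfying Assumptions~\ref{a:bell} and~\ref{a:ker} with $B=B_0$.
\begin{enumerate}
\item[(a)] Suppose that $\mu$ has no atoms, $1\in\Hc_{k_0}$, the $L^2(\mu)$-normalized eigenfunctions of $k_0$ are bounded by $\Psi$, and $T\ge1/\lambda_1$. Then $\E\Rc(T)\ge\sqrt{Td_T}/(112\Psi^2)$, with $\spn(v^\star)\le4$.
\item[(b)] In the Mat\'ern model with $4\le H\le T$, we have $\E\Rc(T)\ge c\min\{T,(HT)^{\frac{p+2}{2p+2}}\}$, with $\spn(v^\star)\le H$. Here $c>0$ depends only on $d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) shows that Theorem~\ref{thm:main} is optimal in $T$ for each such kernel separately. Part (b) and Theorem~\ref{thm:matern} with $\delta=1/T$ determine the minimax expected regret in the Mat\'ern model, in the range of that theorem, up to one logarithm.

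\section{Discussion and Limitations}

For a fixed finite action set, the optimal exponent of $T$ in the model of \citet{vo} is $\frac{p+2}{2p+2}$, and it is attained efficiently without optimistic closure or knowledge of the span. For Mat\'ern kernels the same exponent governs the span.

Three limitations remain. First, we obtain the optimal span dependence only in the Mat\'ern model, for known $H$ and $T\ge\mathrm{poly}(H)$, and by searching an exponentially large set. For general kernels we do not claim that the factors $H$ and $H^2$ are optimal. Second, Theorem~\ref{thm:main} contains $\sqrt{\min\{A,D\}}$, whereas the bound of \citet{vo} has no explicit dependence on $A$. We have not optimized the dependence on $A$ or $B$. Third, our algorithms use the reference measure $\mu$, which KUCB-RL does not.

\appendix

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

We first collect the properties of $\sigma$. A subscript $n$ refers to window $n$, and $0/0=0$.

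\begin{lemma}\label{lem:bal}
The minimizer $X$ of \eqref{eq:F} exists, and the following hold deterministically.
\begin{enumerate}
\item[(a)] $\Lambda^{-1}\preceq X\preceq2D\,I$.
\item[(b)] For all $x\in\R^D$, $\displaystyle\int\max_a\frac{(x^\top\phi(s,a))^2}{\sigma^2(s,a)}\,d\mu(s)\le\frac\alpha D\|x\|_\Lambda^2$.
\item[(c)] $\sum_n\min\{1,\sum_{t\in W_n}\sigma_n^2(z_t)\}\le3D\log(1+T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Lambda\succ0$ we have $F_\Lambda(X)\ge\lambda_{\min}(\Lambda)\tr X-\log\det X-D\log\tr X$. This tends to infinity at the boundary of the cone and at infinity, so a minimizer exists. It is characterized by
\begin{equation}\label{eq:foc}
\Lambda=G(X):=X^{-1}+D\int\frac{\bar\phi\bar\phi^\top}{\bar\phi^\top X\bar\phi}\,d\bar\mu .
\end{equation}
Thus $X^{-1}\preceq\Lambda$ and $\tr(\Lambda X)=2D$. Since $\Lambda\succeq I$, this gives (a).

For (b), bounding the maximum by a sum and using \eqref{eq:foc} gives $\frac AD\|x\|_\Lambda^2$. Also $(x^\top\phi)^2\le\|x\|_{X^{-1}}^2\sigma^2\le\|x\|_\Lambda^2\sigma^2$ by Cauchy--Schwarz.

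For (c), let $\Phi(\Lambda)=\min F_\Lambda$. This is increasing in $\Lambda$, and rescaling $X$ shows that $\Phi(c\Lambda)=\Phi(\Lambda)+2D\log c$. The last term of \eqref{eq:F} is convex, with gradient $X^{-1}-\Lambda$ at the minimizer $X$. Replacing it by its tangent gives, for $Q\succeq0$ and $Y\succ0$,
\[
F_{\Lambda+Q}(Y)\ge\Phi(\Lambda)+\tr((X^{-1}+Q)Y)-\log\det Y+\log\det X-D .
\]
The right side is smallest at $Y=(X^{-1}+Q)^{-1}$. Hence
\begin{equation}\label{eq:incr}
\Phi(\Lambda+Q)-\Phi(\Lambda)\ge\log\det(I+X^{1/2}QX^{1/2})\ge\log(1+\tr(XQ)).
\end{equation}
Apply this with $Q=\sum_{t\in W_n}\phi(z_t)\phi(z_t)^\top$ and sum over $n$. The left sides add up to at most $\Phi((1+T)I)-\Phi(I)=2D\log(1+T)$. Finally, $\min\{1,x\}\le\log(1+x)/\log2$.
\end{proof}

We will use a standard counting bound. If adapted variables $Y_t\in[0,1]$ have conditional means at most $y$, their conditional exponential moments are at most $e^{2y}$. So
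\begin{equation}\label{eq:count}
\Pr\Big[\sum_{t\le T}Y_t>2yT+\ell\Big]\le e^{-\ell}.
\end{equation}

\paragraph{Covering.} We cover $\Vc_h$ to accuracy $h/T$ in the supremum norm. It suffices to cover $\theta$ to accuracy $h/(2T)$ and $U'$ to accuracy $h/(8DT\eta)$. Since $\eta/h\le B^2\sqrt{LT}$ and $D\le T$, volume bounds give nets of sizes at most
\[
(1+4T^2)^D\le e^{2DL}\qquad\text{and}\qquad(33B^2T^{7/2}\sqrt L)^{MD}\le e^{485DL^2}.
\]
There are $T+1$ gains and at most $T+1$ levels. So the nets of all levels together have at most $\frac\delta4e^\ell$ elements, where $\ell=490DL^2$.

\paragraph{Regression error.} Fix a net element $v$ of level $h$. The noise $\varepsilon_t=v(s_{t+1})-Pv(z_t)$ is conditionally $h/2$-sub-Gaussian. By Theorem 1 of \citet{abbasi}, with probability at least $1-e^{-\ell}$, at all times,
\[
\Big\|\sum_t\phi(z_t)\varepsilon_t\Big\|^2_{\Lambda^{-1}}\le\frac{h^2}2\Big(\frac12\log\det\Lambda+\ell\Big)\le16^2h^2DL^2 .
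\]
For $t\ge2$, the variable $\max_a\xi_v(s_t,a)^2/(Bh)^2\in[0,1]$ has conditional mean at most $2BD/T$, by \eqref{eq:basic} and \eqref{eq:approx}. By \eqref{eq:count}, with probability at least $1-e^{-\ell}$,
\[
\sum_{t\le T}\xi_v(z_t)^2\le B^2h^2(1+4BD+\ell)\le23^2B^3h^2DL^2 .
\]
Both bounds hold for all net elements with probability at least $1-\delta/2$. Now
\[
\Lambda(\hat\theta_v-\theta_v)=-\theta_v+\sum_t\phi(z_t)(\varepsilon_t+\xi_v(z_t)),
\]
and $\|\sum_t\phi(z_t)y_t\|_{\Lambda^{-1}}\le\|y\|_2$ for every vector $y$. So $\|\hat\theta_v-\theta_v\|_\Lambda\le40B^{3/2}hL\sqrt D$ on the nets. Changing $v$ by at most $h/T$ moves $\hat\theta_v$ by at most $h$ and $\theta_v$ by at most $\sqrt2Bh$ in this norm. As $L>1+\sqrt2$,
\begin{equation}\label{eq:ell}
\|\hat\theta_v-\theta_v\|_\Lambda\le41B^{3/2}hL\sqrt D\qquad\text{for all }v\in\Vc_h .
\end{equation}

\paragraph{Sketch error.} For a fixed $x$, \citet{achlioptas} shows that $|\|\Xi x\|^2-\|x\|^2|\le\frac12\|x\|^2$ except with probability $2e^{-M/24}$. Let
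\[
\omega(s)=\max_a\Big(\big|\|U\phi\|^2-\sigma^2\big|-\tfrac12\sigma^2\Big)_+(s,a)\le2D^2 .
\]
Since $\Xi$ is independent of $X$, we have $\E\int\omega\,d\mu\le4AD^2e^{-M/24}$. By Markov's inequality, $\int\omega\,d\mu\le1/(BT)$ in every window, except with probability $4ABT^4e^{-M/24}\le\delta/4$.

\paragraph{Conclusion.} Put $e=\phi^\top(\hat\theta_v-\theta_v)$. Then $|\hat f_v-Pv|\le|e|+|\xi_v|$ and $|e|\le\frac\eta2\sigma^2+\frac{e^2}{2\eta\sigma^2}$. Also $\frac12\sigma^2-\omega\le\|U\phi\|^2\le\frac32\sigma^2+\omega$. Both inequalities of the theorem therefore hold with
\[
\zeta=\max_a\frac{e^2}{2\eta\sigma^2}+\max_a|\xi_v|+\eta\omega .
\]
By Lemma~\ref{lem:bal}(b), \eqref{eq:ell} and \eqref{eq:approx},
\[
\int\zeta\,d\mu\le\frac{41^2\alpha B^3h^2L^2}{2\eta}+Bh\sqrt{\frac{2D}T}+\frac\eta{BT}\le(841+1+1)\frac{h^2}{h_0}BL^{3/2}\sqrt{\frac{\alpha D}T}\le\epsilon h^2.\qquad\qed
\]

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

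The next lemma serves both of our algorithms. Fix $w\ge1$, $\kappa\ge0$ and $h_0\ge1$. Suppose that the following objects are determined at the start of window $n$: numbers $g_n\in[0,1]$ and $h_n\ge h_0$, functions $v_1,\dots,v_{w+1}:\Sc\to[0,h_n]$ and $\sigma_n^2:\Zc\to[0,\infty)$, and the deterministic policies $\pi_1,\dots,\pi_w$ that will be played. With $z=(s,\pi_j(s))$, define
\[
\rho_j(s)=\big(g_n-r(z)+v_j(s)-Pv_{j+1}(z)-\kappa\sigma_n^2(z)\big)_+ .
\]
Put $\bar\rho_n=\max_j\int\rho_j\,d\mu$ and $S_n=\min\{1,\sum_{t\in W_n}\sigma_n^2(z_t)\}$.

\begin{lemma}\label{lem:win}
With probability at least $1-\delta/4$,
\[
\sum_n\sum_{t\in W_n}(g_n-r(z_t))\le\sum_n\Big[Bw\bar\rho_n+5h_n+\frac{2wh_n^2}{h_0\sqrt T}+(\kappa+w)S_n\Big]+h_0\sqrt T\log\frac4\delta .
\]
\end{lemma}

\begin{proof}
Fix a window, drop the index $n$, and number its steps $1,\dots,w$. Let $\tau$ be the first $j$ with $\sum_{i\le j}\sigma^2(z_i)>1$, or $w$ if there is none. The steps after $\tau$ contribute at most $wS$. Put $y_j=g-r(z_j)+v_j(s_j)-Pv_{j+1}(z_j)$. Then
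\[
\sum_{j\le\tau}(g-r(z_j))\le\sum_{j\le\tau}y_j+\sum_{j=2}^\tau\big(Pv_j(z_{j-1})-v_j(s_j)\big)+h .
\]
Use $y_j\le2h$ for $j\in\{1,\tau\}$, and $y_j\le\kappa\sigma^2(z_j)+\rho_j(s_j)$ otherwise. Since $P\rho_j\le B\bar\rho$, the right side is at most $5h+\kappa S+Bw\bar\rho+\sum_{j=2}^wY_j$, where
\[
Y_j=\mathbf 1\{j\le\tau\}\big[(\rho_j-v_j)(s_j)-P(\rho_j-v_j)(z_{j-1})\big].
\]
The event $\{j\le\tau\}$ is known before $s_j$ is drawn, and $0\le\rho_j\le2h$. So the $Y_j$ of all windows form a martingale difference sequence, each term lying in a predictable interval of length $3h_n$. By Hoeffding's lemma, $\exp\sum(\lambda Y_j-\frac98\lambda^2h_n^2)$ is a supermartingale. Take $\lambda=1/(h_0\sqrt T)$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Theorem~\ref{thm:conf} and of Lemma~\ref{lem:win} with $\kappa=2\eta$. Neither depends on the subsolution. In a run of \eqref{eq:vi}, let $\zeta_j$ be the slack of $v_{j+1}$.

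\emph{The selected score is high.} Let $(J,v)$ be a subsolution with span $H$. We may assume $H\le h_0T$, since otherwise the claim is trivial. Let $h$ be the smallest level with $h\ge H$, so that $h^2/h_0\le h_0+4H^2/h_0$. Shift $v$ to take values in $[0,h]$. If $J<B\epsilon h^2$, the regret is at most $B\epsilon h^2T$ and we are done. Otherwise let $g$ be the largest grid point not exceeding $J-B\epsilon h^2$, and consider the run for $(g,h)$ in any window.

We show by backward induction that $v_j\ge v-\zeta_j$, where $\zeta_{w+1}=0$. This holds for $j=w+1$. If it holds for $j+1$, then $Pv_{j+1}\ge Pv-B\epsilon h^2$ by \eqref{eq:basic}. Theorem~\ref{thm:conf} then gives
\[
q_j\ge r-g+Pv_{j+1}-\zeta_j\ge r+Pv-J-\zeta_j .
\]
Maximizing over actions yields $u_j\ge v-\zeta_j$, and hence $v_j\ge\min\{h,u_j\}\ge v-\zeta_j$. This completes the induction. It also shows that $(u_j)_-\le\zeta_j$, so $\Delta(g,h)\le\epsilon h^2$. The score $\Gamma_n$ selected in window $n$ therefore satisfies
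\begin{equation}\label{eq:opt}
\Gamma_n\ge\Gamma(g,h)\ge J-1/T-4B\epsilon h^2 .
\end{equation}

\emph{The learner earns its score.} Consider the selected pair $(g_n,h_n)$. For the greedy action, with $z=(s,\pi_j(s))$, Theorem~\ref{thm:conf} gives
\[
v_j(s)\le u_j(s)+u_j(s)_-\le r(z)-g_n+Pv_{j+1}(z)+2\eta\sigma_n^2(z)+\zeta_j(s)+u_j(s)_- .
\]
So $\bar\rho_n\le\epsilon h_n^2+\Delta(g_n,h_n)$. Moreover,
\[
\frac{5h_n}w+\frac{2h_n^2}{h_0\sqrt T}\le\frac{7h_n^2}{h_0}\sqrt{\frac DT}\le B\epsilon h_n^2 .
\]
The penalties in the score thus pay for the first three terms in the bracket of Lemma~\ref{lem:win}. With Lemma~\ref{lem:bal}(c),
\[
\sum_n\sum_{t\in W_n}(\Gamma_n-r(z_t))\le3(2\eta+w)DL+h_0\sqrt TL .
\]
Adding \eqref{eq:opt} and the leftover steps, we obtain
\[
\sum_{t\le T}(J-r(z_t))\le w+1+4B\epsilon h^2T+3(2\eta+w)DL+h_0\sqrt TL .
\]
Substituting $w$, $\eta$ and $\epsilon$ proves the theorem.
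\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $V_0=0$, $V_{n+1}=\max_a[r+PV_n]$ and $J_0=\inf_s\sup_\pi J^\pi(s)$. For each $s$ we have $\liminf_nV_n(s)/n\ge J_0$. So $x_n=\int(J_0-V_n/n)_+d\mu\to0$ by dominated convergence. By \eqref{eq:basic}, $V_{n+1}\ge n(J_0-Bx_n)$ everywhere. Hence $V_n\ge nJ$ everywhere for some $n\ge1$. For $v=\max_{0\le i<n}(V_i-iJ)$, monotonicity gives
\[
\max_a[r+Pv]-J\ge\max_{1\le i\le n}(V_i-iJ)\ge v .
\]
Thus $(J,v)$ is a subsolution. Apply Theorem~\ref{thm:main} with $d_T\le\lceil\sqrt{AT}\rceil$.
\end{proof}

\section{Proof of Theorem~\ref{thm:matern}}\label{app:matern}

In this appendix, constants $C,C_1,C_2$ depend only on $k_0,d,A,B$, and $C$ may change from line to line. Set
\[
m=\big\lceil(HT)^{\frac1{d(p+1)}}\big\rceil,\qquad N=m^d,\qquad\eta=N^{p/2},\qquad w=\lceil\eta\rceil,\qquad\vartheta=C_1L/\eta ,
\]
where $C_1\ge1$ is fixed in Lemma~\ref{lem:local}. Then $HT\le N^{p+1}\le CHT$. Partition $\Sc$ into $N$ cubes of side $1/m$. A \emph{cell} $c$ is a cube paired with an action. A \emph{polynomial} on a cell always has degree less than $\nu+d/2$, and is written in coordinates rescaled to $[0,1]^d$. Let $\varsigma=\min\{\nu,1/2\}$.

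We use three standard facts about $f\in\Hc_k$.
\begin{enumerate}
\item[(S1)] The oscillation of $f$ on a cell is at most $Cm^{-\varsigma}\|f\|_{\Hc_k}$, by the Sobolev embedding.
\item[(S2)] For $x\le1$, the unit ball of $\Hc_k$ has an $x$-net in the supremum norm of log-size at most $Cx^{-2/p}$ \citep{edmunds}.
\item[(S3)] There are polynomials $f_c$ whose errors $\xi_c=\sup_c|f-f_c|$ satisfy $\sum_c\xi_c^2\le CN^{1-p}\|f\|_{\Hc_k}^2$. Indeed, the Bramble--Hilbert lemma \citep{dupont}, the Sobolev embedding and scaling bound $\xi_c$ by $Cm^{-\nu}$ times the top order seminorm of $f$ on $c$. The squares of these seminorms sum to at most $C\|f\|_{\Hc_k}^2$.
\end{enumerate}
By taking $c_0$ small and $T_0$ large, we may assume, for any prescribed constant $C$, that
\begin{equation}\label{eq:regime}
\min\{m^\varsigma,N,\eta,T/N\}\ge C(HL)^5 .
\end{equation}
In particular $8\vartheta H^2\le1$ and $2H\le\eta$.

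\subsection{The Algorithm}

Shift $v^\star$ to take values in $[0,H]$. By \eqref{eq:basic}, it then belongs to
\[
\Vc^0=\big\{\Pi_{[0,H]}(\max_a[r+f]-g):\ \|f\|_{\Hc_k}\le BH,\ g\in[0,1]\big\}.
\]
By (S2), $\Vc^0$ contains an $H/\eta$-net $\Nc$ with $\log|\Nc|\le CN$, and a $1$-net $\Nc_0$ with $\log|\Nc_0|\le CH^2$. The candidate value functions are
\[
\Vc=\{u+2\vartheta u^2:u\in\Nc\}.
\]
Each $v\in\Vc$ takes values in $[0,2H]$. We fix for it a $\bar v\in\Nc_0$ with $\|v-\bar v\|_\infty\le2$.

At the start of a window, for each $v\in\Vc$ and each cell $c$, fit the past pairs $(z_t,v(s_{t+1}))$ with $z_t\in c$ by least squares, over polynomials whose oscillation on $c$ is at most $3$. Let $\hat f_v$ be the resulting piecewise polynomial, projected onto $[0,2H]$.

Redefine $\phi(z)$ to have one block for each cell. The block of the cell containing $z$ holds the $K$ monomials divided by $\sqrt K$, and the other blocks are zero. Then $1/K\le\|\phi\|^2\le1$. Form $\Lambda$ from $\phi$ as before, and put
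\[
\sigma^2=\phi^\top\Lambda^{-1}\phi,\qquad q_v=r+\hat f_v+\eta\sigma^2,\qquad\Delta_{g,v}(s)=\big(g+v(s)-\max_aq_v(s,a)\big)_+ .
\]
The algorithm selects $(g,v)\in\{0,\frac1T,\dots,1\}\times\Vc$ maximizing the score $g-2B\int\Delta_{g,v}\,d\mu$. It plays greedily for $q_v$ throughout the window.

\subsection{A Variance Dependent Confidence Bound}

\begin{lemma}\label{lem:local}
For a large enough $C_1$, with probability at least $1-3\delta/4$, for every window and every $v\in\Vc$ there is $\zeta\ge0$ with $\int\zeta\,d\mu\le\vartheta H$ such that, for all $z=(s,a)$,
\[
|\hat f_v(z)-Pv(z)|\le\eta\sigma^2(z)+\vartheta\Var_z(v)+\zeta(s).
\]
\end{lemma}

\begin{proof}
Write $\sum_{t\in c}$ for a sum over the past steps with $z_t\in c$, and $t_c$ for their number. By \eqref{eq:basic}, \eqref{eq:count} and \eqref{eq:regime}, with probability at least $1-\delta/4$ we have $t_c\le CT/N$ for all cells at all times.

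\emph{Step 1: a joint bound over cells.} Fix a function $u$ on $\Sc$ with span at most $4H$. Put $\varepsilon_t(u)=u(s_{t+1})-Pu(z_t)$ and $V_c(u)=H+\sup_{z\in c}\Var_z(u)$. Let $\mathcal E$ be the set of polynomials bounded by $12$ on a cell. Let $\mathcal E'\subset\mathcal E$ be a $1/(HT)$-net with $\log|\mathcal E'|\le CL$.

For $e\in\mathcal E'$ and $\lambda_c=1/(48V_c(u))$ we have $|\lambda_ce(z_t)\varepsilon_t(u)|\le1$. Since $\exp(x)\le1+x+x^2$ for $x\le1$, the process
\[
Z_{c,e}=\exp\Big(\lambda_c\sum_{t\in c}\big[e(z_t)\varepsilon_t(u)-\tfrac1{48}e(z_t)^2\big]\Big)
\]
is a supermartingale. Define
\[
x_c=\log\Big(1+\frac1{AN|\mathcal E'|}\sum_{e\in\mathcal E'}Z_{c,e}\Big)\ge0 .
\]
Each transition affects only one cell, and that cell is known before the transition. So $\exp\sum_cx_c$ is a supermartingale, with initial value at most $\exp(1)$. By Ville's inequality, with probability at least $1-\delta'$ we have $\sum_cx_c\le1+\log(1/\delta')$ at all times. Moreover $\log Z_{c,e}\le x_c+CL$. Passing from the net to $\mathcal E$ costs an additive constant, so
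\begin{equation}\label{eq:offset}
\sum_{t\in c}e(z_t)\varepsilon_t(u)\le\frac1{48}\sum_{t\in c}e(z_t)^2+CV_c(u)(L+x_c)\qquad\text{for all $c$ and all }e\in\mathcal E .
\end{equation}

Apply this to every $\bar v\in\Nc_0$ and to every $v-\bar v$ with $v\in\Vc$, allowing failure probability $\delta/4$ for each family. Call the resulting numbers $\bar x_c$ and $\tilde x_c$. Then
\begin{equation}\label{eq:xs}
\sum_c\bar x_c\le C(H^2+L),\qquad\sum_c\tilde x_c\le CN .
\end{equation}
We have $V_c(\bar v)\le2H^2$ and $V_c(v-\bar v)\le5H$. By (S1), \eqref{eq:basic} and \eqref{eq:regime}, the function $\Var_z(\bar v)=P(\bar v^2)(z)-(P\bar v(z))^2$ oscillates by at most $1$ on a cell. Also $\Var_z(\bar v)\le2\Var_z(v)+8$. Hence
\begin{equation}\label{eq:var}
V_c(\bar v)\le10H+2\Var_z(v)\qquad\text{for every }z\in c .
\end{equation}

\emph{Step 2: cells with few samples.} Let $C_2$ be a large constant. If $t_c\le C_2H^4L$, then on $c$ we have $\eta\sigma^2\ge\eta/(K(1+t_c))\ge2H$ by \eqref{eq:regime}. The claimed inequality is then trivial.

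\emph{Step 3: the other cells.} Apply (S3) to $f=Pv$, which has norm at most $2BH$. By \eqref{eq:regime}, $\xi_c\le1$ and $f$ oscillates by at most $1$ on $c$. So $f_c$ is feasible in the least squares problem. Let $e$ be the fitted polynomial, before projection, minus $f_c$.

We first check that $e\in\mathcal E$. Using \eqref{eq:offset} with the constant polynomials $\pm1$, together with \eqref{eq:xs}, we get $|\sum_{t\in c}\varepsilon_t(\bar v)|\le t_c/48+CH^4L$. This is at most $t_c$ for large $C_2$. Thus $|\sum_{t\in c}\varepsilon_t(v)|\le5t_c$. The feasible set is invariant under adding constants, so the least squares residuals sum to zero. The sample mean of $e$ is therefore at most $6$ in absolute value. Its oscillation is at most $6$, so $e\in\mathcal E$.

Comparing the fit with $f_c$ gives
\[
\sum_{t\in c}e(z_t)^2\le2\sum_{t\in c}e(z_t)\big[\varepsilon_t(v)+(f-f_c)(z_t)\big]\le2\sum_{t\in c}e(z_t)\varepsilon_t(v)+\frac12\sum_{t\in c}e(z_t)^2+2t_c\xi_c^2 .
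\]
Split $\varepsilon_t(v)=\varepsilon_t(\bar v)+\varepsilon_t(v-\bar v)$ and apply \eqref{eq:offset} to both parts. With \eqref{eq:var}, for every $z\in c$,
\[
\sum_{t\in c}e(z_t)^2\le C\big(L\Var_z(v)+R_c\big),\qquad R_c:=HL+H^2\bar x_c+H\tilde x_c+t_c\xi_c^2 .
\]
The coefficient vector of $e$ has norm at most $C$. So Cauchy--Schwarz gives
\[
|e(z)|\le\sigma(z)\Big(C+\sum_{t\in c}e(z_t)^2\Big)^{1/2}\le\eta\sigma^2(z)+\frac C\eta\big(L\Var_z(v)+R_c\big).
\]
Projection does not increase the error, so $|\hat f_v-f|\le|e|+\xi_c$ on $c$. Let $\zeta(s)$ be the sum of $\xi_c+CR_c/\eta$ over the $A$ cells above $s$. By (S3) and $HT\le N^{p+1}$,
\[
\frac1N\sum_c\xi_c\le\frac{CH}\eta,\qquad\frac1N\sum_ct_c\xi_c^2\le\frac{CTH^2}{N^{p+1}}\le CH .
\]
By \eqref{eq:xs} and \eqref{eq:regime}, $\frac1N\sum_c(H^2\bar x_c+H\tilde x_c)\le CH$. Hence $\int\zeta\,d\mu\le CHL/\eta$. None of these constants depends on $C_1$, which we now take larger than all of them.
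\end{proof}

\subsection{Regret}

We work on the event of Lemma~\ref{lem:local}.

\emph{The selected score is high.} Choose $u\in\Nc$ with $\|u-v^\star\|_\infty\le H/\eta$, and let $v=u+2\vartheta u^2$. Let $z=(s,a)$, where $a$ attains the maximum in Assumption~\ref{a:bell}. Then $|r(z)+Pu(z)-u(s)-J^\star|\le2H/\eta\le1$. Thus $|Pu(z)-u(s)|\le2$, and
\[
P(u^2)(z)-u(s)^2\ge\Var_z(u)-4H .
\]
Since $0\le v-u\le1$, we also have $\Var_z(v)\le2\Var_z(u)+2$. The variance terms cancel, leaving
\[
r(z)+Pv(z)-\vartheta\Var_z(v)-v(s)\ge J^\star-2H/\eta-8\vartheta H-2\vartheta\ge J^\star-12\vartheta H .
\]
By Lemma~\ref{lem:local}, $\max_aq_v\ge v+J^\star-12\vartheta H-\zeta$. If $J^\star<12\vartheta H$, the regret is at most $12\vartheta HT$, which is within the bound below. Otherwise, the largest grid point $g\le J^\star-12\vartheta H$ has $\Delta_{g,v}\le\zeta$. So every selected score satisfies
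\begin{equation}\label{eq:opt2}
\Gamma_n\ge J^\star-1/T-14B\vartheta H .
\end{equation}

\emph{The learner earns its score.} Now let $(g,v)$ be the selected pair, and let $z=(s,a)$ with $a$ greedy. Write $V=\Var_z(v)$ and $E=2\eta\sigma^2(z)+\zeta(s)+\Delta_{g,v}(s)\ge0$. Lemma~\ref{lem:local} gives
\[
y:=g-r(z)+v(s)-Pv(z)\le E+\vartheta V .
\]
Since $v(s)-Pv(z)\le1+y$, it follows that $v(s)^2-(Pv(z))^2\le4H(1+E+\vartheta V)$. The function $\tilde v=v+2\vartheta v^2$ takes values in $[0,3H]$. Using $8\vartheta H\le1$,
\begin{align*}
g-r(z)+\tilde v(s)-P\tilde v(z)&=y+2\vartheta\big(v(s)^2-(Pv(z))^2\big)-2\vartheta V\\
&\le(1+8\vartheta H)(E+\vartheta V)+8\vartheta H-2\vartheta V\le2E+8\vartheta H .
\end{align*}
Apply Lemma~\ref{lem:win} with every $v_j$ equal to $\tilde v$, with $h_n=h_0=3H$, and with $\kappa=4\eta$. The last display gives $\bar\rho_n\le2\int\Delta_{g,v}\,d\mu+10\vartheta H$. The inequality $\log\det(\Lambda+Q)-\log\det\Lambda\ge\log(1+\tr(\Lambda^{-1}Q))$ gives $\sum_nS_n\le CNL$. Together with \eqref{eq:opt2}, with probability at least $1-\delta$,
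\[
\Rc(T)\le C\big(\vartheta HT+HT/w+H\sqrt TL+\eta NL\big).
\]
Finally, $HT/\eta\le\eta N$ and $H\sqrt T\le\sqrt{HTN}\le\eta N$. Since $\eta N=N^{(p+2)/2}\le C(HT)^{\frac{p+2}{2p+2}}$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{A family of MDPs.} Let $\Ac=\{-1,1\}$. Take disjoint sets $\Sc_0,\Sc_1$ of positive measure, and put $\mu_i=\mu(\cdot\,|\,\Sc_i)$ and $\mu'=(\mu_0+\mu_1)/2$. Fix $\beta\in(0,\frac12]$ and a function $b:\Sc\to[\beta,1-\beta]$ equal to $\beta$ on $\Sc_0$ and to $1-\beta$ on $\Sc_1$. The reward is $r=\mathbf 1_{\Sc_1}$. Given $f$ with $\|f\|_\infty\le\beta/2$, the next state is drawn from $\mu_1$ with probability $b(s)+af(s)$, and from $\mu_0$ otherwise. Assumption~\ref{a:ker} holds with
\begin{equation}\label{eq:B0}
B=\sqrt2\,\big(\|1\|_{\Hc_{k_0}}+\|b\|_{\Hc_{k_0}}+\|f\|_{\Hc_{k_0}}\big)\big/\min_i\mu(\Sc_i).
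\end{equation}
Let $y_i=\int|f|\,d\mu_i$ and $\chi=1/(2\beta+y_0-y_1)$, so that $\frac2{5\beta}\le\chi\le\frac2{3\beta}$. The function $v^\star=r+\chi(b+|f|)$ satisfies $\int v^\star d\mu_1-\int v^\star d\mu_0=\chi$. It therefore solves the Bellman equation with $J^\star=\chi(\beta+y_0)$. Consequently
\begin{equation}\label{eq:Jstar}
\spn(v^\star)\le\frac2\beta,\qquad J^\star-\frac12=\chi\int|f|\,d\mu'\ge\frac2{5\beta}\int|f|\,d\mu' .
\end{equation}

\begin{lemma}\label{lem:low}
Let $\varphi_1,\dots,\varphi_n$ be orthonormal in $L^2(\mu')$, with $\sum_j\varphi_j^2\le\Psi^2n$. Let $\varepsilon=\sqrt{\beta/T}/(16\Psi)$ and $f_\omega=\varepsilon\sum_j\omega_j\varphi_j$. If $\|f_\omega\|_\infty\le\beta/2$ for all $\omega\in\{\pm1\}^n$, then every algorithm has expected regret at least $\sqrt{Tn/\beta}/(112\Psi^2)$ for some $\omega$ and some initial state.
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly and $s_1\sim\mu_0$. By Khintchine's inequality,
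\[
\E|f_\omega(s)|\ge\varepsilon\Big(\frac12\sum_j\varphi_j(s)^2\Big)^{1/2}\ge\frac{\varepsilon\sum_j\varphi_j(s)^2}{\Psi\sqrt{2n}} .
\]
Integrating and using \eqref{eq:Jstar} gives $\E J^\star\ge\frac12+\frac{\sqrt2}5\cdot\frac{\varepsilon\sqrt n}{\Psi\beta}$.

Let $x_t=r(z_t)\in\{0,1\}$. Then $\E x_{t+1}=\beta+(1-2\beta)\E x_t+\E[a_tf_\omega(s_t)]$. Summing over $t$ and using $x_1=0$ yields
\begin{equation}\label{eq:rew}
\sum_{t\le T}\E x_t\le\frac T2+\frac1{2\beta}\sum_{t\le T}\E[a_tf_\omega(s_t)] .
\end{equation}
Let $\mathcal G_t$ be generated by the learner's random seed, by $z_1,\dots,z_{t-1}$, and by $x_t$. Given $\mathcal G_t$, the state $s_t$ is independent of $\omega$ and has law $\mu_{x_t}\le2\mu'$. With $\bar\omega=\E[\omega|\mathcal G_t]$, Cauchy--Schwarz therefore gives
\[
\E[a_tf_\omega(s_t)]=\E[a_tf_{\bar\omega}(s_t)]\le\big(2\varepsilon^2\E\|\bar\omega\|^2\big)^{1/2}.
\]
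By Pinsker's inequality and the independence of the $\omega_j$, we have $\E\|\bar\omega\|^2\le2\sum_jI(\omega_j;\mathcal G_t)\le2I(\omega;\mathcal G_t)$. The mutual information is at most the average Kullback--Leibler divergence from the model with $f=0$. By the chain rule and the $\chi^2$ bound for Bernoulli laws,
\[
I(\omega;\mathcal G_t)\le\sum_{i<t}\frac{\E f_\omega(s_i)^2}{\beta(1-\beta)}\le\frac{4T\varepsilon^2n}\beta .
\]
Hence $\E[a_tf_\omega(s_t)]\le4\varepsilon^2\sqrt{Tn/\beta}=\varepsilon\sqrt n/(4\Psi)$. By \eqref{eq:rew}, the expected regret is at least $(\frac{\sqrt2}5-\frac18)\frac{T\varepsilon\sqrt n}{\Psi\beta}$, and $\frac{\sqrt2}5-\frac18>\frac17$.
\end{proof}

\paragraph{Part (a).} Split $\Sc$ into two sets of equal measure and take $\beta=\frac12$, $b\equiv\frac12$. Then $\mu'=\mu$. Use the top $n=\lceil d_T/2\rceil$ eigenfunctions of $k_0$. Each eigenvalue of $k_0$ appears twice for $k$, so the $n$th one equals $\lambda_{d_T}$. We have $T\lambda_{d_T}\ge n$, by the minimality of $d_T$ if $d_T\ge2$ and by hypothesis otherwise. Thus $\|f_\omega\|_{\Hc_{k_0}}^2\le\varepsilon^2T\le1/512$. This gives $\|f_\omega\|_\infty\le\frac14$ and bounds \eqref{eq:B0}. Lemma~\ref{lem:low} proves the claim.

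\paragraph{Part (b).} Take $\Sc_0=\{s:s^{(1)}\le\frac13\}$ and $\Sc_1=\{s:s^{(1)}\ge\frac23\}$, where $s^{(1)}$ is the first coordinate. Let $\beta=2/H$ and $b=\beta+(1-2\beta)\psi$, for a fixed smooth $\psi:\Sc\to[0,1]$ equal to $0$ on $\Sc_0$ and to $1$ on $\Sc_1$. Put
\[
m=\Big\lfloor\min\big\{(T/\beta)^{1/(p+1)},\ \beta T\big\}^{1/d}\Big\rfloor\ge1,\qquad n=m^d .
\]
Divide $[0,\frac13]^d$ into $n$ equal cubes. Let $\varphi_j$ be a rescaled copy of a fixed smooth bump, supported inside the $j$th cube and normalized in $L^2(\mu')$. Then $\sum_j\varphi_j^2\le\Psi^2n$, where $\Psi$ depends only on $d$. Since the supports are disjoint, $\|f_\omega\|_\infty\le\varepsilon\Psi\sqrt n\le\beta/16$.

For the same reason, the Sobolev norm of $f_\omega$ of integer order $i$ is at most $C_i\varepsilon\sqrt n\,m^i$. Interpolating between integer orders gives
\[
\|f_\omega\|_{\Hc_{k_0}}^2\le C\varepsilon^2n\,m^{2\nu+d}=C\varepsilon^2n^{p+1}\le C .
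\]
So \eqref{eq:B0} is bounded independently of $H$ and $T$. Lemma~\ref{lem:low} gives regret of order $\sqrt{Tn/\beta}$, which is at least $c\min\{(HT)^{\frac{p+2}{2p+2}},T\}$.\qed

\section{Implementation of Algorithm~\ref{alg}}\label{app:impl}

We count real arithmetic operations, eigendecompositions of finite matrices, evaluations of $k$ and $r$, and draws from $\mu$. We may assume $h_0\le T$, since otherwise the bound is trivial. Below, ``polynomial'' refers to $T,A,B,\log(1/\delta)$. The three approximations together add $\delta$ to the failure probability.

\emph{Features.} Replace $\Sigma$ by its empirical version $\hat\Sigma$, based on $n$ draws from $\mu$. Its top eigenvectors come from an $nA\times nA$ kernel matrix. By bounded differences, a polynomial $n$ ensures $\|\hat\Sigma-\Sigma\|\le1/(2T)$. If $\Pi$ projects onto the top $D$ empirical eigenvectors, then
\[
\|(I-\Pi)\Sigma(I-\Pi)\|\le\lambda_{D+1}+2\|\hat\Sigma-\Sigma\|\le2D/T .
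\]
So \eqref{eq:approx} still holds.

\emph{The matrix $X$.} Replace $\bar\mu$ in \eqref{eq:F} by a fresh empirical measure. By Lemma~\ref{lem:bal}(a), the empirical minimizer lies in $\mathcal X=\{X:(1+T)^{-1}I\preceq X\preceq2D\,I\}$. On $\mathcal X$ the objective is smooth and strongly convex with polynomial condition number, and the integrand in \eqref{eq:foc} is bounded and Lipschitz with polynomial constants. By Hoeffding's inequality and a net of $\mathcal X$, polynomially many draws approximate $G$ to within $1/(4T)$ uniformly on $\mathcal X$. Projected gradient descent then finds, in polynomial time, an $X\in\mathcal X$ with $\|G(X)-\Lambda\|\le1/(2T)$.

This $X$ is the exact minimizer of $F_{G(X)}$, and $G(X)$ lies between $(1-\frac1{2T})\Lambda$ and $(1+\frac1{2T})\Lambda$. So Lemma~\ref{lem:bal}(b) loses at most a factor $3/2$. By the monotonicity and scaling of $\Phi$, each increment \eqref{eq:incr} loses at most $4D/T$, and Lemma~\ref{lem:bal}(c) loses an additive $\Oc(D)$. Theorems~\ref{thm:conf} and~\ref{thm:main} remain valid with $900$ replaced by $1300$ in $\epsilon$.

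\emph{Scores.} Each $(u_j)_-$ is bounded by $1+hT$. Polynomially many fresh draws therefore estimate every $\Delta(g,h)$ to within $1/(BT)$. This lowers the selected score by at most $2/T$, and adds at most $2$ to the regret.

\end{document}
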